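# Representational Upper Bounds of Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ling showed that a Bayesian network with at most $k$ parents per node cannot represent a function containing a $(k+1)$-XOR. Their theorem requires every variable other than the class to be observed. We remove this requirement. We first bound the largest XOR in terms of $k$ and the number of hidden states alone. We then prove a structural bound that has their theorem as a special case, and use it to determine the largest XOR asymptotically. For fixed $k,q\ge2$, with $n$ attributes and $h$ hidden nodes of at most $q$ values each, its size is
$$(1+o(1))\,\frac{\lfloor k^2/4\rfloor\, n}{\log_q(n/h)}\qquad\text{whenever }\log_q n\le h=o(n).$$
Representing the XOR of all $n$ attributes takes $\Theta(n)$ hidden nodes.

## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph with one conditional probability table per node. When it is used for classification, one node $C$ is the class, and an example $e=(a_1,\dots,a_n)$ gives the values of the attributes $A_1,\dots,A_n$. Any remaining nodes $Z_1,\dots,Z_h$ are hidden and are summed out. The network $G$ thus represents the function
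$$f_G(e)=\arg\max_c\sum_z p(e,c,z).\tag{1}$$

In Naive Bayes, the class is the only parent of each attribute. Tree Augmented Naive Bayes (TAN) allows one further parent among the attributes (Friedman et al., 1997), and Augmented Naive Bayes (ANB) allows several. These models gain power from extra arcs. A second way to gain power is to add hidden nodes, as in finite mixture classifiers (Monti & Cooper, 1999) and latent tree classifiers (Wang et al., 2011). An attribute whose value is missing also acts as a hidden node.

The representational power of a class of networks is the set of functions $f_G$ that it yields as the tables vary. It limits what any learning algorithm can achieve with those networks. The contribution of arcs to this power is well studied. Our subject is the contribution of hidden nodes.

## 2. Related Work

Zhang and Ling (2002) measured a network by its largest number of parents, $O_s(G)$, and its classifier by the size of the largest XOR that it contains, $O_r(G)$. Their main result, which also appears in Ling and Zhang (2002), is the following.

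**Theorem (Zhang and Ling)** *If $G$ has no hidden nodes, then $O_r(G)\le O_s(G)$.*

Varando et al. (2015) described the polynomials whose signs give the decisions of an ANB. Varando et al. (2018) showed that the XORs of a Markov network classifier lie within cliques. The logarithm of the posterior odds of a fully observed network is a polynomial of low degree, so bounds on the average sensitivity of polynomial threshold functions also apply (Diakonikolas et al., 2009; Harsha et al., 2014). A recent preprint gives the bound $8d\sqrt n$ for degree $d$ (OpenAI, 2026).

The sum in (1) destroys this structure. Summing out a common parent links all the attributes. Moreover, Naive Bayes with one additional binary hidden parent can represent any intersection of two halfspaces, and such intersections are not threshold functions of bounded degree (Minsky & Papert, 1969).

Three results from other areas are close to our work. Basu et al. (2008) showed that a polynomial whose sign is parity on $\{1,2\}^n$ needs exactly $n+1$ monomials. This is essentially the Naive Bayes case of our Corollary 1, and Section 4.1 builds on their idea of cancelling terms by positive combinations of restrictions. Boros et al. (2020) expressed parity as the minimum of a quadratic function over logarithmically many auxiliary variables, and Lemma 7 adapts that device. Emdin et al. (2022) proved that a CNF encoding of parity with $s$ auxiliary variables has width at least $n/(s+1)$. That result concerns which assignments are possible, whereas (1) compares sums of probabilities.

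In this paper, we extend the theorem of Zhang and Ling to networks with hidden nodes. Theorem 1 gives a bound that, like theirs, is independent of the number of attributes. Theorem 2 contains their theorem and gives exact values for mixtures of Naive Bayes and of TAN with a common structure. Theorem 3, our main result, gives matching upper and lower bounds for general networks, including the leading constant.

## 3. The Representational Upper Bound for Few Hidden States

### 3.1 The Complexity Measures

All variables are nominal, with finitely many values. Tables may contain zeros, but we assume $p(e)>0$ for every example, so that the posterior is defined. Ties in (1) are broken by a fixed order on the class labels. Any node may serve as the class.

**Definition 1** *The structural order $O_s(G)$ is the largest number of parents of any node of $G$. We write $H$ for the number of joint values of the hidden nodes, with $H=1$ if there are none.*

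**Definition 2** *An $m$-cube is obtained by choosing two values for each of $m$ attributes and fixing all other attributes. We identify it with $\{0,1\}^m$, and put $\chi(x)=(-1)^{\sum_i x_i}$. A function contains an $m$-XOR if, on some $m$-cube, it takes one label where $\chi=1$ and another where $\chi=-1$. The representational order $O_r(G)$ is the largest $m$ such that $f_G$ contains an $m$-XOR, and is $0$ if $f_G$ is constant.*

**Definition 3** *The class and the hidden nodes are called unobserved. The family of a node consists of that node and its parents. A family is active if it contains an unobserved node.*

If $O_s(G)\le k$, an active family contains at most $k$ attributes. All our upper bounds start from the following form of the classifier.

**Lemma 1** *Fix a cube and two labels $+$ and $-$. Let $\Omega$ be the set of the $2H$ states $\omega=(c,z)$ with $c\in\{+,-\}$. There is a function*
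$$F(x)=\sum_{\omega\in\Omega}\gamma_\omega\prod_{K\text{ active}}\phi_K(x,\omega)\tag{2}$$
*that is positive wherever $f_G=+$ and negative wherever $f_G=-$. Here the $\gamma_\omega$ are real, and each $\phi_K$ is strictly positive and depends only on the variables in the family $K$.*

**Proof:** By symmetry, assume that $+$ wins ties against $-$. Where $f_G=+$, we have $p(x,+)\ge p(x,-)$ and $p(x,+)>0$. Where $f_G=-$, we have $p(x,-)>p(x,+)$. So $(1+\eta)p(x,+)-p(x,-)$ has the required strict signs for small $\eta>0$.

The product of the tables of the inactive families does not depend on $\omega$, and it is positive because $p(x)>0$. Divide by it. Then add a small positive number to every entry of the remaining tables. This preserves the finitely many strict inequalities.
$\square$

### 3.2 The Proof of the Upper Bound for Few Hidden States

We show that the sign of $F$ changes along few edges of the cube. For a function $g$ on $\{0,1\}^m$, let $\iota(g)$ be the fraction of edges whose endpoints have different values. Write $x^{i\to b}$ for $x$ with its $i$th coordinate set to $b$, and put $\Delta_i g(x)=g(x^{i\to1})-g(x^{i\to0})$.

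The next lemma is the second-moment argument that Diakonikolas et al. (2009) and Harsha et al. (2014) used for polynomial threshold functions.

**Lemma 2** *Let $g:\{0,1\}^m\to\{0,1\}$. For each $i$, let $\sigma_i:\{0,1\}^m\to\{-1,1\}$ be independent of $x_i$ and satisfy $\sigma_i\Delta_i g\ge0$. Then*
$$\iota(g)^2\le\frac1m+\max_i\iota(\sigma_i).$$

**Proof:** Let $x$ be uniform and $\xi_i=2x_i-1$. Then
$$m\,\iota(g)=\sum_i\mathbb E[\sigma_i\Delta_ig]=\mathbb E\Big[(2g-1)\sum_i\xi_i\sigma_i\Big].$$
By the Cauchy–Schwarz inequality,
$$m^2\iota(g)^2\le m+\sum_{i\ne j}\mathbb E[\xi_i\xi_j\sigma_i\sigma_j].$$
Averaging over $x_i$ and $x_j$ shows that the $(i,j)$ term equals $\frac14\mathbb E[\Delta_j\sigma_i\,\Delta_i\sigma_j]$, which is at most $\Pr[\Delta_j\sigma_i\ne0]$. For each $i$, these probabilities sum to $m\,\iota(\sigma_i)$.
$\square$

To iterate Lemma 2, we need a class of functions that also contains the $\sigma_i$. For $D\ge2$, say that a set in $\mathbb R^\ell$ has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. We use three standard facts, in which $\ell\ge1$ and $c_0$ is an absolute constant.

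- **(F1)** At most $D$ polynomials of degree at most $D$ on $\mathbb R^\ell$ take at most $D^{c_0\ell}$ vectors of signs, with zero counted as a sign (Pollack & Roy, 1993).
- **(F2)** If a set in $\mathbb R^{\ell+1}$ has complexity at most $D$, its projection to $\mathbb R^\ell$ has complexity at most $D^{c_0\ell}$. This is quantifier elimination with one quantified variable (Basu et al., 1996).
- **(F3)** If a finite set of univariate polynomials is closed under differentiation, the points where they have prescribed signs form a convex set. This is Thom's lemma (Basu et al., 2006).

**Definition 4** *A generator of level $d$ is a function $\exp P(x)$ on $\{0,1\}^m$, where $P$ is a real polynomial of degree at most $d$. For $\nu=(\nu_1,\dots,\nu_k)$ with sum $\ell$, let $I(\nu,D)$ be the largest value of $\iota(g)$ over the functions*
$$g(x)=\mathbf 1_U(u_1(x),\dots,u_\ell(x)),$$
*where $U$ has complexity at most $D$ and the list $u_1,\dots,u_\ell$ consists of $\nu_d$ generators of level $d$ for each $d$. We put $I(0,D)=0$.*

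We now remove one generator of the highest level, at the price of new generators of lower levels. The removal is in the spirit of the use of Rolle's theorem by Khovanskii (1991), and the induction follows the pattern of Bergelson (1987).

**Lemma 3** *Let $\nu\ne0$ have sum $\ell$, and let $d$ be the largest index with $\nu_d>0$. Define $\nu'$ by $\nu'_d=\nu_d-1$, by $\nu'_j=\nu_j+\nu_{j+1}$ for $j<d$, and by $\nu'_j=0$ for $j>d$. For an absolute constant $c_1\ge1$ and $D'=D^{c_1\ell^2}$,*
$$I(\nu,D)\le D'\Big(\frac1m+I(\nu',D')\Big)^{1/2}.$$

**Proof:** Take $g$ as in Definition 4, with $u_\ell$ of level $d$. Write points of $\mathbb R^\ell$ as $(w,t)$ with $t\in\mathbb R$. Call a set *upward closed* if increasing $t$ never leaves it.

Add to the polynomials defining $U$ their derivatives of all orders in $t$. This gives at most $D^3$ polynomials. By (F1), $U$ is a union of $D^{O(\ell)}$ sets $X$, each obtained by prescribing all their signs. By (F3), the section of $X$ at each $w$ is convex. Hence both
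$$V=\{(w,t):(w,t')\in X\text{ for some }t'\le t\}\quad\text{and}\quad V\setminus X$$
are upward closed, and $X$ is their difference. By (F2), both have complexity $D^{O(\ell)}$.

If $g$ changes along an edge, then membership in one of these $D^{O(\ell)}$ sets changes too. It therefore suffices to prove
$$\iota(g_V)^2\le\frac1m+I\big(\nu',D^{O(\ell^2)}\big)\tag{3}$$
for $g_V=\mathbf 1_V(u_1,\dots,u_\ell)$, where $V$ is any upward closed set of complexity $D^{O(\ell)}$.

Fix a coordinate $i$. Put $v_j=u_j(x^{i\to0})$ and $\theta_j=u_j(x^{i\to1})/v_j$, none of which depends on $x_i$. Define
$$R_0=\{t:(v_1,\dots,v_{\ell-1},t)\in V\},\qquad R_1=\{t:(\theta_1v_1,\dots,\theta_{\ell-1}v_{\ell-1},\theta_\ell t)\in V\}.$$
Since $\theta_\ell>0$, both are upward closed subsets of $\mathbb R$, so one contains the other. Let $\sigma_i(x)=1$ if $R_0\subseteq R_1$, and $\sigma_i(x)=-1$ otherwise. We have $g_V(x^{i\to b})=1$ exactly when $v_\ell\in R_b$. Thus $\sigma_i\Delta_ig_V\ge0$.

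Now $\sigma_i=-1$ exactly when some $t$ lies in $R_0\setminus R_1$. By (F2), this is a condition of complexity $D^{O(\ell^2)}$ on $v_1,\dots,v_{\ell-1},\theta_1,\dots,\theta_\ell$, in which $v_\ell$ does not occur. Each $v_j$ is a generator of the same level as $u_j$, and each $\theta_j$ is a generator one level lower. Those of level $0$ are constants and can be substituted into the polynomials. The remaining generators are counted by $\nu'$, so Lemma 2 gives (3).
$\square$

**Theorem 1** *There is an absolute constant $c_2$ with the following property. Let $O_s(G)\le k$, where $k\ge1$, and put $T=(6H)^{2^{k-1}}$ and $B=2^{T^{c_2T}}$. Then $O_r(G)\le B$. Moreover, on every $m$-cube, $f_G$ agrees with an $m$-XOR on a fraction of the points that is at most*
$$\frac12+B\,m^{-2^{-T}}.$$

**Proof:** Take $F$ from Lemma 1, for the two labels of the XOR, and let $g$ be the indicator of $F>0$. Each product in (2) is a generator of level $k$. So $\iota(g)\le I(\nu,2)$ with $\nu=(0,\dots,0,2H)$. Apply Lemma 3 until no generators remain.

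We first count the steps. Phase $j$, for $0\le j<k$, removes the generators of level $d=k-j$. Put $M_j=\frac13(6H)^{2^j}$, so that $M_{j+1}=3M_j^2$. We claim that at the start of phase $j$,
$$\nu_{d-r}\le M_j^{r+1}\qquad(0\le r<d).$$
This holds for $j=0$. If it holds for $j$, the phase has at most $M_j$ steps, and after $t$ of them
$$\nu_{d-r}\le\sum_{i=0}^r\binom ti M_j^{r-i+1}\le3M_j^{r+1}.$$
Since $3M_j^{r+2}\le M_{j+1}^{r+1}$, the claim follows for $j+1$.

There are therefore at most $\sum_jM_j\le T$ steps. During phase $j$, the number of generators is at most $3dM_j^d\le(3M_j)^d\le T$, where we used $d\le2^{d-1}$. Hence every complexity that occurs is at most $D_*=2^{(c_1T^2)^T}$.

By Lemma 3 and induction on $t$, the value of $I$ with $t$ steps remaining is at most $4D_*^2m^{-2^{-t}}$. Thus
$$\iota(g)\le4D_*^2\,m^{-2^{-T}}.$$
An $m$-XOR has $\iota(g)=1$, which forces $m\le(4D_*^2)^{2^T}$. This is at most $B$ for a suitable $c_2$.

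Finally, on each edge where $g$ is constant, it disagrees with the XOR at exactly one endpoint. So $g$ agrees with the XOR on a fraction at most $(1+\iota(g))/2$ of the cube. Wherever $f_G$ agrees with the XOR, so does $g$.
$\square$

With $k$ and $H$ fixed, the accuracy on an $m$-XOR therefore tends to $1/2$, whatever the number of attributes and the precision of the tables. The bound $B$ is very large. The next section obtains sharp bounds by taking more of the structure into account.

## 4. Sharp Representational Upper Bounds

### 4.1 A Structural Upper Bound

If $F$ has the sign of $\chi$, then every weighted average of $\chi F$ is positive. We look for weights that cancel all the terms of (2). Say that a nonnegative, nonzero function $\mu$ on a cube *cancels* $u$ if $\sum_y\mu(y)\chi(y)u(y)=0$.

**Lemma 4** *Let $u$ and $v$ be positive functions on a cube of dimension at least $1$. Some $\mu$ cancels $u$. If $\sum_y\chi(y)\ln(v(y)/u(y))=0$, then some $\mu$ cancels both $u$ and $v$.*

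**Proof:** For the first claim, take $\mu=1/u$. For the second, the ratio $v/u$ has the same geometric mean on the even points as on the odd points. On each of the two sets, this number lies between the smallest and the largest value of the ratio. So there are probability distributions $\pi_0$ on the even points and $\pi_1$ on the odd points under which $v/u$ has the same expectation. Take $\mu=(\pi_0+\pi_1)/u$.
$\square$

**Definition 5** *Disjoint nonempty sets of attributes $S_1,\dots,S_t$ are separated if no active family meets two of them. The neighbors of $S_i$ are the unobserved nodes that share a family with a member of $S_i$. We write $Q_i$ for the number of their joint values, with the class counted as two-valued.*

**Theorem 2** *Suppose that $f_G$ contains an XOR on a set $S$ of attributes. Let $S_1,\dots,S_t\subseteq S$ be separated, and let $t'$ be the number of them that are not contained in an active family. Then*
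$$\text{(a)}\quad t+t'\le2H-1,\qquad\qquad\text{(b)}\quad\sum_{i=1}^t\frac1{Q_i}\le\ln(2H).$$

**Proof:** Fix the attributes of $S$ that lie in no $S_i$, each at one of its two values. An XOR remains. Take $F$ from Lemma 1 and change its sign if necessary, so that $\chi F>0$ everywhere.

Let $u_{i,\omega}$ be the product of the factors $\phi_K(\cdot,\omega)$ for which $K$ meets $S_i$. Since the sets are separated, there are constants $\gamma'_\omega$ with
$$F(x)=\sum_{\omega}\gamma'_\omega\prod_{i=1}^tu_{i,\omega}(x_{S_i}).$$
For any nonnegative, nonzero functions $\mu_i$ on $\{0,1\}^{S_i}$, we obtain
$$0<\sum_x\chi(x)F(x)\prod_i\mu_i(x_{S_i})=\sum_\omega\gamma'_\omega\prod_i\Big(\sum_y\mu_i(y)\chi(y)u_{i,\omega}(y)\Big).$$
Thus, however the $\mu_i$ are chosen, some state $\omega$ *survives*, meaning that no $\mu_i$ cancels $u_{i,\omega}$.

(a) By Lemma 4, each $S_i$ can be used to cancel any one prescribed state. Suppose that $S_i$ is not contained in an active family. Then $\ln u_{i,\omega}$ is a sum of functions each of which omits a coordinate of $S_i$, so $\sum_y\chi(y)\ln u_{i,\omega}(y)=0$ for every $\omega$. By Lemma 4, such a set can cancel any two prescribed states. If $t+t'\ge2H$, we could cancel every state, which is impossible.

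(b) The function $u_{i,\omega}$ depends on $\omega$ only through the neighbors of $S_i$. Independently for each $i$, choose one of their $Q_i$ joint values uniformly, and let $\mu_i$ cancel the corresponding function. This cancels every state that extends the chosen value. At least one state always survives, so taking the expected number of survivors gives
$$1\le2H\prod_i\Big(1-\frac1{Q_i}\Big)\le2H\exp\Big(-\sum_i\frac1{Q_i}\Big).$$
$\square$

Take $H=1$, $t=1$ and $S_1=S$. Part (a) says that $S$ lies in an active family, so $|S|\le O_s(G)$. This is the theorem of Zhang and Ling. Part (b) depends on $H$ only through its logarithm, and so remains useful when there are many hidden nodes.

### 4.2 The Representational Power of ANB with a Hidden Node

**Definition 6** *A mixture ANB of width $d$ has one hidden node $Z$ with $H$ values. The class is a root and is the only parent of $Z$. The parents of each attribute are $C$, $Z$, and at most $d-1$ pairwise adjacent attributes.*

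Width $1$ gives mixtures of Naive Bayes. Width $2$ gives mixtures of TAN with a common structure.

**Corollary 1** *The largest representational order of a mixture ANB of width $d$ is exactly $d(2H-1)$.*

**Proof:** Color the attributes with $d$ colors in topological order, giving each a color different from those of its parents. The attributes in a family are pairwise adjacent, so their colors differ. Hence the XOR attributes of one color form separated singletons. By Theorem 2(a), there are at most $2H-1$ of each color.

For the converse, take $2H-1$ groups of $d$ binary attributes, with a complete acyclic graph on each group. Let $u(x)$ be the number of groups of odd parity. For $c\in\{0,1\}$ and $z\in\{0,\dots,H-1\}$, put $\tau=c+2z$, and let
$$p(x,c,z)\propto\exp\big(\beta(2\tau u(x)-\tau^2)\big).$$
The groups are independent given $(c,z)$, so this distribution factorizes over the graph. The posterior of $(c,z)$ is proportional to $\exp(-\beta(\tau-u(x))^2)$. For $\beta=\ln(2H)$, the state with $\tau=u(x)$ outweighs all the others together. The predicted class is then $u(x)\bmod2$, the parity of all the attributes.
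$\square$

### 4.3 The Representational Power of General BN

We now allow any structure. Throughout this section, $\kappa=\lfloor k^2/4\rfloor$.

**Definition 7** *For $k,q\ge2$, let $R_{k,q}(n,h)$ be the largest value of $O_r(G)$ over the BNs with $O_s(G)\le k$, with $n$ attributes, and with at most $h$ hidden nodes of at most $q$ values each. The attributes and the class may have any numbers of values.*

Theorem 2(b) forces the attributes of a large XOR to have many neighbors on average, while each family can supply only a few. The next lemma compares these two counts.

**Lemma 5** *Let $G$ be as in Definition 7, with $m=O_r(G)\ge1$. Put*
$$N=n+h+1,\qquad\rho=k+\frac{\kappa N+k(h+1)}m.$$
*Then*
$$m^2\le k^2N\min\{\,2H-1,\ q^\rho\ln(2H)\,\}.\tag{4}$$

**Proof:** Let $S$ be the set of attributes of an $m$-XOR. For $i\in S$, let $r_i$ be the number of neighbors of $\{i\}$, and let $d_i$ be the number of other members of $S$ that share an active family with $i$.

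There are at most $N$ families, and each active one has at most $k$ attributes. So
$$\sum_{i\in S}(d_i+1)\le k(k-1)N+m\le k^2N.\tag{5}$$

A family with $a$ members of $S$ and $b$ unobserved nodes contributes at most $ab$ to $\sum_ir_i$. For the family of an attribute outside $S$, we have $a+b\le k$ and so $ab\le\kappa$. There are at most $m+h+1$ other families. For these, $a+b\le k+1$ and so $ab\le\kappa+k$. Therefore
$$\sum_{i\in S}r_i\le\kappa N+k(m+h+1)=\rho m.\tag{6}$$

We select separated singletons as in the proof of the Caro–Wei bound (Alon & Spencer, 2016). Order $S$ uniformly at random, and keep $i$ if it precedes all $d_i$ members of $S$ that share an active family with it. The kept attributes are separated, and $i$ is kept with probability $1/(d_i+1)$. Taking expectations in Theorem 2 gives
$$\sum_{i\in S}\frac1{d_i+1}\le2H-1,\qquad\sum_{i\in S}\frac{q^{-r_i}}{d_i+1}\le\ln(2H).$$
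By (5), the geometric mean of the numbers $d_i+1$ is at most $k^2N/m$. By (6) and the inequality of arithmetic and geometric means, the two sums are at least $m^2/(k^2N)$ and $q^{-\rho}m^2/(k^2N)$, respectively.
$\square$

The following construction shows that the count (6) loses almost nothing. It chains together counters of the kind used by Boros et al. (2020), and imposes their penalties through observed children, as in the virtual evidence of Pearl (1988).

**Lemma 6** *Let $k,q\ge2$. Let $u$ be a linear form in $L$ variables and $v$ a linear form in at most $r+2$ other variables. Then $v^2-2uv$ is a sum of at most*
$$\frac{L(r+2+\kappa)}\kappa+(r+3)^2$$
*terms, each involving at most $k$ variables.*

**Proof:** Put $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, so that $a+b=k$ and $ab=\kappa$. Split $u$ into pieces of at most $a$ variables and $v$ into pieces of at most $b$ variables. Then $uv$ is a sum of at most
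$$\Big(\frac La+1\Big)\Big(\frac{r+2}b+1\Big)\le\frac{L(r+2)}\kappa+L+r+3$$
products of pieces. Also, $v^2$ is a sum of at most $(r+2)^2$ terms in at most two variables. Add the two counts.
$\square$

**Lemma 7** *Let $k,q\ge2$, and let $J,r,L$ be positive integers with $L\le q^r$. There is a BN with $O_s(G)\le k$ and $O_r(G)\ge JL$ that has fewer than $J(r+1)$ hidden nodes, each with at most $q$ values, and at most*
$$J\Big(\frac{L(r+2+2\kappa)}\kappa+(r+3)^2\Big)$$
*attributes, all binary.*

**Proof:** For $j=1,\dots,J$, take the following roots, each uniformly distributed:

- binary attributes $x_{j,1},\dots,x_{j,L}$;
- hidden nodes $z_{j,0},\dots,z_{j,r-1}$ with values in $\{0,\dots,q-1\}$;
- a binary node $y_j$, which is hidden for $j<J$ and is the class for $j=J$.

With $y_0=0$, put
$$u_j=\sum_{i=1}^Lx_{j,i},\qquad v_j=y_j-y_{j-1}+2\sum_{i=0}^{r-1}q^iz_{j,i}.$$
We have $0\le u_j+y_{j-1}\le L+1\le2q^r-1$. So for each $x$, the equations $u_j=v_j$, solved in order of $j$, have exactly one solution $(y,z)$. In this solution $y_j\equiv y_{j-1}+u_j\pmod2$, so $y_J$ is the parity of $x$.

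Use Lemma 6 to split each $v_j^2-2u_jv_j$ into terms. For each term $E$, add a binary attribute $W_E$ whose parents are the variables of $E$, with
$$p(W_E=1\mid\text{parents})=\tfrac12\exp\big(-\beta(E-\min E)\big).$$
The order and the numbers of nodes are as stated.

Fix every $W_E$ at $1$. Since $\sum_ju_j^2$ depends only on $x$, the posterior of $(y,z)$ is proportional to
$$\exp\Big(-\beta\sum_j(u_j-v_j)^2\Big).$$
Take $\beta=\ln(2H)$. The solution has weight $1$, and each of the other $2H-1$ states has weight at most $1/(2H)$. Hence the predicted class is the parity of the $JL$ attributes $x_{j,i}$.
$\square$

We can now prove the main theorem.

**Theorem 3** *Fix $k,q\ge2$. There are constants $c_3$ and $\lambda_0$, depending only on $k$ and $q$, such that the following holds whenever $h\ge1$ and $\lambda=\log_q(n/h)\ge\lambda_0$:*
$$R_{k,q}(n,h)\le\frac{\kappa n}{\lambda-2\log_q\lambda-c_3}.\tag{7}$$
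*If also $h\ge\log_qn$, then*
$$R_{k,q}(n,h)\ge\frac{\kappa n}{\lambda+c_3}.\tag{8}$$
*In particular, for $\log_qn\le h=o(n)$,*
$$R_{k,q}(n,h)=(1+o(1))\,\frac{\lfloor k^2/4\rfloor\,n}{\log_q(n/h)}.$$

**Proof:** Implied constants depend only on $k$ and $q$, and $\lambda$ is taken sufficiently large.

For (7), use the notation of Lemma 5. We have $N\le2n$ and $\ln(2H)\le2h\ln q$. Since $\kappa\ge1$, we also have $m\ge n/\rho$. So (4) gives
$$q^\lambda=\frac nh\le4k^2(\ln q)\,\rho^2q^\rho.$$
Either $\rho\ge\lambda$, or we may replace $\rho^2$ by $\lambda^2$ in this inequality. In both cases, $\rho\ge\lambda-2\log_q\lambda-O(1)$. By the definition of $\rho$,
$$m=\frac{\kappa N+k(h+1)}{\rho-k}\le\frac{\kappa n\,(1+O(q^{-\lambda}))}{\lambda-2\log_q\lambda-O(1)}.$$
Since $\lambda q^{-\lambda}$ is bounded, this proves (7).

For (8), put
$$r=\lceil\lambda+\log_q(4\kappa)\rceil,\qquad J=\Big\lfloor\frac h{r+1}\Big\rfloor,\qquad L=\Big\lfloor\frac{\kappa\,(n/J-(r+3)^2)}{r+2+2\kappa}\Big\rfloor.$$
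Here $h\ge\log_qn\ge\lambda$ is large, so $r+1\le\log_qn-\log_qh+O(1)\le h$. Thus $J\ge1$, and $J\ge h/(2(r+1))\ge h/(4r)$. Since $q^r\ge4\kappa n/h$, we get
$$JL\le\frac{\kappa n}r\le Jq^r.$$
Hence $L\le q^r$. Moreover, $n/J\ge q^\lambda$ and $r=\lambda+O(1)$. So $L\ge1$, and
$$JL\ge\frac{\kappa n\,(1-O(\lambda^2q^{-\lambda}))}{r+2+2\kappa}\ge\frac{\kappa n}{\lambda+O(1)}.$$
The network of Lemma 7 has at most $h$ hidden nodes and, by the choice of $L$, at most $n$ attributes. Adding isolated attributes proves (8).
$\square$

The condition $h\ge\log_qn$ cannot be weakened by a constant factor. If $h\le(1-\varepsilon)\log_qn$, then $H\le n^{1-\varepsilon}$, and (4) gives $R_{k,q}(n,h)=O(n^{1-\varepsilon/2})$.

**Corollary 2** *Fix $k,q\ge2$. The least number of hidden nodes, each with at most $q$ values, in a BN of order at most $k$ that represents the XOR of all its $n$ attributes is $\Theta(n)$.*

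**Proof:** By (7), $R_{k,q}(n,h)<n$ once $n/h$ exceeds a constant. Conversely, a chain of $n-2$ hidden partial parities, followed by the class, represents the XOR with two parents per node.
$\square$

Thus logarithmically many hidden nodes already give an XOR on $\Theta(n/\log n)$ attributes, but reaching all $n$ attributes takes linearly many.

## 5. Conclusion

We extended the representational upper bound of Zhang and Ling to Bayesian networks with hidden nodes. The largest XOR is bounded in terms of the structural order and the number of hidden states. For mixture ANB of width $d$, its size is exactly $d(2H-1)$. For general networks with $\log_qn\le h=o(n)$, its size is asymptotic to $\lfloor k^2/4\rfloor n/\log_q(n/h)$.

We have not determined the growth rate for general networks with fewer than $\log_qn$ hidden nodes. When the number of attributes is unrestricted, Corollary 1 gives networks of order $k$ with $O_r(G)=(k-1)(2H-1)$, which is far below the bound of Theorem 1. We leave open whether $O_r(G)$ is always bounded by a polynomial in $k$ and $H$.
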